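# A direct proof of superlinear primal convergence of inexact SQP iterates approaching a noncritical multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract** Izmailov and Solodov studied equality-constrained problems solved by linearly constrained Lagrangian methods, or by quasi-Newton sequential quadratic programming (SQP) under a Dennis–Moré condition. They showed that if the iterates approach a stationary point and a noncritical multiplier, then the primal error decreases superlinearly and is asymptotically tangent to the null set of a certain quadratic mapping. We prove this using only Taylor expansions at the limit point and the injectivity of one matrix. Neither the Liapunov–Schmidt reduction of the original proof nor the nonlinear error bounds of later work are needed. For a convergent primal sequence, the theorem is obtained in full, under fewer assumptions. If convergence is assumed only along a subsequence, the quasi-Newton case holds unchanged, while the linearly constrained Lagrangian case holds exactly when the steps along that subsequence are eventually below a fixed threshold. An example shows that choosing steps of minimal norm does not guarantee this.

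**Keywords** Degenerate constraints · Noncritical multiplier · Inexact SQP · Linearly constrained Lagrangian method · Superlinear convergence

**Mathematics Subject Classification** 90C30 · 90C55 · 65K05

## 1 Introduction

This paper concerns the problem

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0, \tag{1}
$$

with $f:\mathbf R^n\to\mathbf R$, $F:\mathbf R^n\to\mathbf R^l$ and Lagrangian $L(x,\lambda)=f(x)+\langle\lambda,F(x)\rangle$. We fix a stationary point $\bar x$ and translate it to the origin. Thus $\bar x=0$, $F(0)=0$, and the multiplier set

$$
\Lambda=\Big\{\lambda\in\mathbf R^l \;\Big|\; \frac{\partial L}{\partial x}(0,\lambda)=0\Big\}
$$

is nonempty. The second derivatives of $f$ and $F$ are assumed to exist near $0$ and to be continuous at $0$. No constraint qualification is imposed. Given $\bar\lambda\in\Lambda$, put

$$
B_1=F'(0),\qquad B_2=F''(0),\qquad H=\frac{\partial^2L}{\partial x^2}(0,\bar\lambda).
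$$

Let $\Pi$ and $P$ be the orthogonal projectors onto $\ker B_1$ and $\ker B_1^{\mathrm T}$, respectively, so that $\Pi B_1^{\mathrm T}=0$ and $PB_1=0$.

**Definition 1** ([6, Definition 1]) The multiplier $\bar\lambda$ is *noncritical* if the only $\xi\in\ker B_1$ with $H\xi\in\operatorname{im}B_1^{\mathrm T}$ is $\xi=0$. Otherwise it is *critical*.

Since $\operatorname{im}B_1^{\mathrm T}=\ker\Pi$, noncriticality says that the linear mapping $\xi\mapsto(\Pi H\xi,B_1\xi)$ is injective. Equivalently, there is $M>0$ such that

$$
\|\xi\|\le M\big(\|\Pi H\xi\|+\|B_1\xi\|\big)\qquad\forall\,\xi\in\mathbf R^n. \tag{2}
$$

Izmailov and Solodov [5, 6] attribute the slow convergence of Newton-type methods on degenerate problems to attraction of the dual iterates to critical multipliers. The main result of [6], its Theorem 2, supports this explanation for two classes of inexact SQP methods. It asserts that a noncritical dual limit forces

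$$
x^{k+1}=o(\|x^k\|) \tag{3}
$$

and

$$
PB_2[x^k,x^k]=o(\|x^k\|^2). \tag{4}
$$

The proof in [6] is written out for quadratic $f$ and $F$. It splits the iteration system into four equations by the Liapunov–Schmidt procedure and eliminates the unknowns in turn. It then treats the two classes separately, one of them by an implicit function theorem.

The shortest approach to (3) that we know of in the degenerate case is due to Fernández, Izmailov and Solodov [4]; see also [7, Ch. 4], Sarabi [9], and the recent version of Wu, Wang and Hu [11, Sect. 4.1], with which we compare. One first establishes a local error bound for the nonlinear optimality system. One then estimates the residual of that system at the new iterate, and combines the two results. This approach also handles inequality constraints, which we do not consider. It presupposes that the new iterates converge to $\bar x$.

The proof below needs neither the error bound nor the residual estimate. We expand the iteration equations at $\bar x$, where the current error and the step add up to $x^{k+1}$, and apply (2) to this vector. The devices involved are classical. Projecting the stationarity equation and absorbing small terms go back to Dennis and Moré [3] and to Boggs, Tolle and Wang [1]; see [2, Theorem 15.7] for regular constraints. Inequality (2) is the linear counterpart of the projected error bound in [4]. Our point is that these elementary devices suffice, for general $f$ and $F$ and for both classes of methods at once.

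One hypothesis requires care. Section 4 of [6] declares convergence to $\bar x$ to be part of its setting, and with that understanding we recover the whole theorem. The statement of the theorem, however, lists only convergence along a subsequence and minimality of the primal step. On that reading we still recover the quasi-Newton case, but the linearly constrained Lagrangian case is false. We prove the latter under a bound on the steps that is also necessary for (3).

Section 2 describes the iteration and the assumptions. Section 3 gives the proof, and derives the result of [6] on stabilized SQP from the same estimate. Section 4 compares our hypotheses with the original ones and presents the counterexample.

## 2 The inexact SQP iteration

As in [6], the iterates satisfy

$$
(x^{k+1},\lambda^{k+1})=(x^k+\xi^k,\ \lambda^k+\eta^k), \tag{5}
$$

$$
\frac{\partial L}{\partial x}(x^k,\lambda^k)+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi^k+(F'(x^k))^{\mathrm T}\eta^k+\theta^k=0, \tag{6}
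$$

$$
F(x^k)+F'(x^k)\xi^k+\omega^k=0, \tag{7}
$$

with perturbations $\theta^k\in\mathbf R^n$ and $\omega^k\in\mathbf R^l$. We work along an infinite index set $K$ with the following properties.

**(A1)** $(x^k,\lambda^k)\to(0,\bar\lambda)$ as $k\to\infty$ in $K$, where $\bar\lambda\in\Lambda$.

**(A2)** $\lambda^{k+1}\to\bar\lambda$ as $k\to\infty$ in $K$.

Unless stated otherwise, limits are taken along $K$. The notation $a_k=o(b_k)$ means that $\|a_k\|\le\varepsilon_kb_k$ for all large $k\in K$, with $\varepsilon_k\to0$; the value $b_k=0$ is allowed.

Two kinds of perturbations $\theta^k$ are considered.

**(LCL)** For $k\in K$, $\theta^k=\theta(x^k,\lambda^k,\xi^k)$, where the mapping $\theta$ has the following property. For every $\varepsilon>0$ there is $\delta(\varepsilon)>0$ such that

$$
\|\Pi\theta(x,\lambda,\xi)\|\le\varepsilon(\|x\|+\|\xi\|)\quad\text{whenever}\quad \max\{\|x\|,\|\lambda-\bar\lambda\|,\|\xi\|\}\le\delta(\varepsilon).
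$$

**(QN)** For $k\in K$, $\theta^k=\Theta_k\xi^k$, where $\Theta_k$ are linear operators with $\|\Pi\Theta_k\|\to0$.

These conditions follow from those of [6]. Condition (QN) is (QN2) there. Condition (LCL2) there requires, for every $\varepsilon>0$, that

$$
\|\Pi(\theta(x,\lambda,\xi^1)-\theta(x,\lambda,\xi^2))\|\le\varepsilon\|\xi^1-\xi^2\|,\qquad \|\Pi\theta(x,\lambda,0)\|\le\varepsilon\|x\|
$$

for $(x,\lambda)$ near $(0,\bar\lambda)$ and $\xi^1,\xi^2$ near $0$. Taking $\xi^2=0$ gives (LCL). The further conditions (LCL1) and (QN1) of [6], which restrict $(I-\Pi)\theta^k$, will not be needed.

We recall from [6] how three methods fit this scheme.

### 2.1 Linearly constrained Lagrangian methods

Here $x^{k+1}$ is a stationary point, with multiplier $\eta^k$, of

$$
\text{minimize } L(x,\lambda^k)+\frac c2\|F(x)\|^2\quad\text{subject to } F(x^k)+F'(x^k)(x-x^k)=0,
$$

where $c\ge0$ is fixed. The choice $c=0$ is Robinson's method [8]. The optimality conditions are (6) and (7) with $\omega^k=0$ and

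$$
\begin{aligned}
\theta(x,\lambda,\xi)={}&\frac{\partial L}{\partial x}(x+\xi,\lambda)-\frac{\partial L}{\partial x}(x,\lambda)-\frac{\partial^2L}{\partial x^2}(x,\lambda)\xi\\
&+c\,(F'(x+\xi))^{\mathrm T}\big(F(x+\xi)-F(x)-F'(x)\xi\big).
\end{aligned} \tag{8}
$$

The mean-value theorem gives (LCL) for this mapping.

### 2.2 Quasi-Newton SQP

Replacing the Hessian by a matrix $H_k$ corresponds to $\omega^k=0$ and $\theta^k=\big(H_k-\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\big)\xi^k$. Take $\Theta_k=\theta^k(\xi^k)^{\mathrm T}/\|\xi^k\|^2$, or $\Theta_k=0$ if $\xi^k=0$. Then (QN) is the Dennis–Moré condition $\Pi\theta^k=o(\|\xi^k\|)$.

### 2.3 Stabilized SQP

Wright's method [10], with stabilization parameter $\sigma_k$, corresponds to $\theta^k=0$ and $\omega^k=-\sigma_k\eta^k$.

## 3 Analysis of inexact SQP

When $\bar\lambda$ is noncritical and (LCL) holds, we set $\bar\delta=\delta(1/(2M))$, with $M$ from (2). This number is determined by the problem, $\bar\lambda$ and the mapping $\theta$, and does not depend on the trajectory.

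**Theorem 1** *Let $\{(x^k,\lambda^k)\}$ satisfy (5)–(7) with $\omega^k=0$, and let (A1) and (A2) hold with a noncritical multiplier $\bar\lambda$. Assume either (QN), or (LCL) together with*

$$
\|\xi^k\|\le\bar\delta\quad\text{for all large }k\in K. \tag{9}
$$

*(Condition (9) is automatic if the whole sequence $\{x^k\}$ converges to $0$.) Then (3) and (4) hold for $k\in K$.*

*Proof* Put $t_k=\|x^k\|+\|\xi^k\|$. By (5), equation (6) can be written as

$$
\frac{\partial L}{\partial x}(x^k,\bar\lambda)+\frac{\partial^2L}{\partial x^2}(x^k,\lambda^k)\xi^k+(F'(x^k))^{\mathrm T}(\lambda^{k+1}-\bar\lambda)+\theta^k=0 .
$$

By (A1), the first term is $Hx^k+o(\|x^k\|)$ and the second is $H\xi^k+o(\|\xi^k\|)$. By (A2) and $F'(x^k)=B_1+O(\|x^k\|)$, the third is $B_1^{\mathrm T}(\lambda^{k+1}-\bar\lambda)+o(\|x^k\|)$. Likewise, in (7) we have $F(x^k)+F'(x^k)\xi^k=B_1x^k+B_1\xi^k+o(t_k)$. Keeping $\omega^k$ for later use, we obtain

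$$
Hx^{k+1}+B_1^{\mathrm T}(\lambda^{k+1}-\bar\lambda)+\theta^k=o(t_k),\qquad B_1x^{k+1}+\omega^k=o(t_k). \tag{10}
$$

Applying $\Pi$ to the first relation removes the multipliers, so (2) yields

$$
\|x^{k+1}\|\le M\big(\|\Pi\theta^k\|+\|\omega^k\|\big)+o(t_k). \tag{11}
$$

Now $\omega^k=0$, and either assumption on $\theta^k$ gives $M\|\Pi\theta^k\|\le t_k/2$ for large $k\in K$. Hence

$$
t_k\le2\|x^k\|+\|x^{k+1}\|\le2\|x^k\|+t_k/2+o(t_k),
$$

so $t_k=O(\|x^k\|)$. In particular $\xi^k\to0$, and therefore either assumption gives $\Pi\theta^k=o(t_k)$. Then (11) reads $x^{k+1}=o(t_k)=o(\|x^k\|)$, which is (3).

Finally, apply $P$ to (7) and expand at $0$. Since $PB_1=0$ and $\xi^k=-x^k+o(\|x^k\|)$,

$$
0=\tfrac12PB_2[x^k,x^k]+PB_2[x^k,\xi^k]+o(\|x^k\|^2)=-\tfrac12PB_2[x^k,x^k]+o(\|x^k\|^2).
$$

This is (4). □

*Remark 1* The derivation of (10) and (11) uses only (5)–(7), (A1), (A2) and noncriticality, and it never evaluates the problem data at $x^{k+1}$. These estimates therefore hold for arbitrary perturbations and for steps of any length. By contrast, a local error bound can be applied at $x^{k+1}$ only after this point is known to be close to $\bar x$, which is not part of (A1) and (A2).

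The same estimates give Theorem 3 of [6], on stabilized SQP. Write $d_k=\operatorname{dist}(\lambda^k,\Lambda)$.

**Theorem 2** *Let $\{(x^k,\lambda^k)\}$ satisfy (5)–(7) with $\theta^k=0$, $\omega^k=-\sigma_k\eta^k$ and $\sigma_k=O(d_k)$. If (A1) and (A2) hold with a noncritical multiplier $\bar\lambda$, then for $k\in K$*

$$
\|x^{k+1}\|+d_{k+1}=o(\|x^k\|+d_k).
$$

*Proof* By (A1) and (A2), $\eta^k\to0$, so $\omega^k=o(d_k)$. Thus (11) gives $x^{k+1}=o(t_k+d_k)$. Since $t_k\le2\|x^k\|+\|x^{k+1}\|$, it follows that $t_k=O(\|x^k\|+d_k)$ and $x^{k+1}=o(\|x^k\|+d_k)$. As $\Lambda=\bar\lambda+\ker B_1^{\mathrm T}$, the first relation in (10) now gives

$$
d_{k+1}=O\big(\|B_1^{\mathrm T}(\lambda^{k+1}-\bar\lambda)\|\big)=O(\|x^{k+1}\|)+o(t_k)=o(\|x^k\|+d_k).\qquad\square
$$

## 4 Steps of minimal norm

Theorem 2 of [6] lists the following hypotheses:

- the iterates satisfy (5)–(7) with $\omega^k=0$, and each step has a primal component of minimal norm among the solutions of (6), (7);
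- (A1) and (A2) hold with a noncritical $\bar\lambda$;
- the perturbations satisfy either (QN1) and (QN2), or $\theta(0,\bar\lambda,0)=0$, (LCL1) and (LCL2).

**Corollary 1** *Under these hypotheses, the following assertions hold.*

(a) *In the case of (QN1) and (QN2), relations (3) and (4) hold for $k\in K$.*

(b) *In the case of (LCL1) and (LCL2), relations (3) and (4) both hold for $k\in K$ if and only if (9) holds. In particular, they hold if the whole sequence $\{x^k\}$ converges to $0$. They also hold if, for all large $k\in K$, system (6), (7) has some solution whose primal component has norm at most $\bar\delta$.*

*Proof* As shown in Sect. 2, the hypotheses imply (QN) or (LCL), respectively. Theorem 1 thus gives (a) and the sufficiency of (9) in (b). Conversely, (3) and (A1) imply $\xi^k\to0$, and hence (9). Convergence of the whole primal sequence also implies $\xi^k\to0$. The last condition in (b) implies (9) by minimality of the step. □

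Corollary 1 covers every trajectory that satisfies the listed hypotheses and for which the conclusion of [6, Theorem 2] is true. In [6], minimality is introduced as a way of keeping successive iterates close, which is what (9) expresses. The next example shows that it need not do so when only a subsequence converges.

*Example 1* Take $n=l=2$ and

$$
f(x)=x_2^2(1-x_2)^2,\qquad F(x)=\big(x_1(2-x_2+x_2^2),\ x_1^2\big).
$$

The origin is a global solution of (1), with multiplier $\bar\lambda=0$. Here $B_1=\operatorname{diag}(2,0)$ and $H=\operatorname{diag}(0,2)$, so $\bar\lambda$ is noncritical. It even satisfies the second-order sufficient condition.

Apply the method of Sect. 2.1 with $c=0$. The mapping (8) is then polynomial, and both $\theta$ and $\partial\theta/\partial\xi$ vanish whenever $\xi=0$. Hence it satisfies (LCL2). It also satisfies (LCL1), which asks that $(I-\Pi)\theta$ be Lipschitz in $\xi$ uniformly near $(0,\bar\lambda,0)$, and that $(I-\Pi)\theta(x,\lambda,0)\to0$ as $(x,\lambda)\to(0,\bar\lambda)$.

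Suppose that $\lambda^k=0$ and $x^k=(t,s)$, with $t>0$ and $s\in\{0,1\}$. The linearized constraints are

$$
2t+2\xi_1+t(2s-1)\xi_2=0,\qquad t^2+2t\xi_1=0 .
$$

This system is nonsingular, with solution $\xi^k=(-t/2,\,1-2s)$. Thus $x^{k+1}=(t/2,\,1-s)$, and $f'(x^{k+1})=0$. The stationarity condition of the subproblem, $f'(x^{k+1})+(F'(x^k))^{\mathrm T}\eta^k=0$, gives $\eta^k=0$. The step is unique, so it has minimal norm.

Starting from $\lambda^0=0$ and $x^0=(\tau,0)$, with $\tau>0$ arbitrarily small, we obtain $\lambda^k=0$ for all $k$ and

$$
x^k=\begin{cases}(2^{-k}\tau,\,0),&k\text{ even},\\ (2^{-k}\tau,\,1),&k\text{ odd}.\end{cases}
$$

All the listed hypotheses hold with $K$ the set of even indices. Yet $P=\operatorname{diag}(0,1)$, and for $k\in K$

$$
\|x^{k+1}\|\ge1,\qquad \|PB_2[x^k,x^k]\|=2\|x^k\|^2 .
$$

Both (3) and (4) fail.

*Remark 2* In [6], the implicit function theorem produces a small solution of the equations numbered (25)–(27) there. That solution need not satisfy the remaining equation (28), so it need not solve the subproblem, and the minimal-norm step cannot be compared with it. The difficulty disappears when the primal sequence converges, which is the situation used in [6] to explain slow convergence.
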